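\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\score}{\operatorname{score}}

\title{Spectral Clustering Oracles from One Vertex per Cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a graph splits into $k$ expanders of comparable size, each with outer conductance at most $\e\ll 1/\log k$. How quickly can one name the cluster of a given vertex? Gluch, Kapralov, Lattanzi, Mousavifar and Sohler showed that time about $n^{1/2+O(\e)}$ suffices, with error $O(\e\log k)$ on every cluster and a tradeoff between preprocessing and query time.

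We give a short, self-contained proof of their theorem. The key observation is that almost the entire spectral embedding lies near a simplex whose corners are the clusters. One greedily chosen sample vertex per cluster and a fixed threshold then suffice to classify queries. The dot products involved need only be accurate on average, which takes one second moment computation. The proof also lowers the preprocessing time from exponential to polynomial in $k/\e$, and the error to $O(\e+\e^2\log^2k)$.
\end{abstract}

\section{Introduction}

Graph clustering asks for a partition of the vertices into parts that are well connected inside and have few edges between them. The spectral approach maps each vertex $x$ to a point $f_x$ using $k$ eigenvectors of the Laplacian, and then groups the points. This is a global computation, which is wasteful when only a few labels are needed. A \emph{spectral clustering oracle} labels single vertices on demand, after inspecting a small part of the graph.

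Gluch, Kapralov, Lattanzi, Mousavifar and Sohler~\cite{GKLMS21} constructed such an oracle for graphs made of $k$ expanders with sparse boundaries. Their guarantee holds for \emph{every} cluster. This is much stronger than a bound on the total number of mistakes, which allows whole clusters to be lost once $k>1/\e$. Their proof is long, and this paper concerns the following question.

\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering Can every cluster be recovered by comparing the query with a single vertex from each cluster?}}
\end{center}

The answer is yes, and it leads to a proof of a few pages.

\begin{theorem}[Informal]
For graphs that split into $k$ expanders of comparable size with outer conductance $\e\ll1/\log k$, there is a clustering oracle with error $O(\e\log k)$ on every cluster. For any $\delta\in(0,1/2]$, it has query time $n^{\delta+O(\e)}$ and preprocessing time $n^{1-\delta+O(\e)}$, up to factors polynomial in $k$, $1/\e$ and $\log n$.
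\end{theorem}

\paragraph{Main challenges and comparison to the original proof.}
The proof in~\cite{GKLMS21} has two parts. The first estimates $\langle f_x,f_y\rangle$ for all pairs of vertices. It uses tail bounds for eigenvectors, matrix concentration, and perturbation bounds for the pseudoinverse of a sampled Gram matrix. The second part rounds the embedding. Its main obstacle is that the halfspaces associated with different cluster means might overlap on a large part of one cluster. The clusters are therefore removed in $O(\log k)$ stages, in a decreasing sequence of subspaces. The means are found by trying all partitions of a sample and testing the conductance of the resulting sets.

We use none of these steps. A random walk of length $O(\log k)$, which appears only in the analysis, shows that this obstacle does not arise in the parameter range of the theorem (Lemma~\ref{lem:simplex} and Remark~\ref{rem:hard}). Apart from textbook linear algebra and the inequalities of Markov and Chebyshev, the only result we quote is Cheeger's inequality. The all-pairs estimate~\cite[Theorem~2]{GKLMS21} is not needed, and we do not reprove it.

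\paragraph{Comparison to later oracles.}
Shen and Peng~\cite{SP23} simplified the rounding by thresholding dot products within a sample. They need $\e\le1/\mathrm{poly}(k)$, obtain error $\mathrm{poly}(k)\,\e^{1/3}$, and use the dot product oracle of~\cite{GKLMS21}. Shen, Zhu, Peng and Huang~\cite{SZPH26} reduced the memory, and inherit the $O(\e\log k)$ guarantee from the analysis in~\cite{GKLMS21}.

Closest to this paper is the work of Kapralov, Kochetkova and Wrzos-Kaminska~\cite{KKW26}. They also use one representative per cluster. They introduced the idea, which we borrow, of approximating the spectral projection by a polynomial in the walk matrix with small coefficients. Their oracle has a much better dependence on $k$ than ours and does not need $\e\ll1/\log k$. However, it bounds only the total error, by roughly $\e^{1/3}n$, and its running time has $O(\e\log(1/\e))$ in the exponent in place of $O(\e)$. It therefore does not give the theorem of~\cite{GKLMS21}.

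\paragraph{Our result.}
We work in the model of~\cite{GKLMS21}. The graph $G=(V,E)$ is $d$-regular, with $V=[n]$, $d\le n$ and loops allowed. The $j$-th neighbor of a vertex can be read in constant time. We fix a constant $\beta\ge1$ bounding the ratio of cluster sizes. Hidden constants depend only on $\beta$, and the algorithm is given all numerical parameters.

\begin{definition}[$(k,\varphi,\e)$-clustering]
A partition $C_1,\dots,C_k$ of $V$ is a \emph{$(k,\varphi,\e)$-clustering} if for all $i,j\in[k]$:
\begin{itemize}
\item $|E(S,C_i\setminus S)|\ge\varphi d|S|$ for every $S\subseteq C_i$ with $|S|\le|C_i|/2$;
\item $|E(C_i,V\setminus C_i)|\le\e d|C_i|$;
\item $|C_i|\le\beta|C_j|$.
\end{itemize}
\end{definition}

\begin{definition}[Clustering oracle]
A \emph{clustering oracle with error $\eta$} is a randomized algorithm that answers membership queries for a partition $\widehat C_1,\dots,\widehat C_k$ of $V$ depending only on $G$ and the random seed. If $C_1,\dots,C_k$ is a $(k,\varphi,\e)$-clustering of $G$, then with probability at least $9/10$ the clusters can be renumbered so that $|\widehat C_i\triangle C_i|\le\eta|C_i|$ for all $i$.
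\end{definition}

We write $O^*(\cdot)$ to hide factors polynomial in $k$, $1/\e$ and $\log n$.

\begin{theorem}\label{thm:main}
There is a constant $c_0>0$ with the following property. Let $k\ge2$, $\varphi,\e\in(0,1)$ and $\delta\in(0,1/2]$. Put $\gamma=\e/\varphi^2$, and suppose that $\gamma\log k\le c_0$. Then there is a clustering oracle with error $O(\gamma+\gamma^2\log^2k)$ that has
\begin{itemize}
\item preprocessing time and space $O^*(n^{1-\delta+O(\gamma)})$,
\item query time $O^*(n^{\delta+O(\gamma)})$,
\item a seed of $O\big((k+1/\e)\log^3(n/\e)\big)$ random bits.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains the main theorem of Gluch et al.~\cite[Theorem~3]{GKLMS21}. Their hypothesis $\e\ll\varphi^3/\log k$ implies ours. Our error is $O(\gamma\log k)$, which is within their $O(\e\log k/\varphi^3)$. The query time and space have the same form, and they allow $O^*(n^{O(\gamma)})$ random bits. Their preprocessing time suppresses factors depending on $\varphi$ and has a factor $2^{O(k^4\log^2k/\gamma)}$. In its place we have $(k/\e)^{O(1)}=\varphi^{-O(1)}(k/\gamma)^{O(1)}$.
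\end{remark}

\paragraph{Other related work.}
Counting collisions of random walks goes back to Goldreich and Ron~\cite{GR11}, and was applied to cluster structure in~\cite{CPS15,CKKMP18}. Our polynomial is built from the classical amplifying polynomial (see~\cite{DGJSV10}). Kapralov and Kochetkova~\cite{KK26} use a related filter with binomial weights for clustering in the presence of noise. Viewing a spectral embedding as a simplex is familiar from Perron cluster analysis~\cite{DW05} and from the link with separable matrix factorization~\cite{Miz15}. Our greedy search for its corners is in the spirit of the successive projection algorithm~\cite{ASG01}. From~\cite{GKLMS21} we keep three ideas: unequal numbers of walks for the tradeoff, limited independence for the short seed, and random labels for unassigned vertices.

\section{Preliminaries}

We fix a $(k,\varphi,\e)$-clustering and assume the hypotheses of Theorem~\ref{thm:main}, with $c_0$ sufficiently small. Logarithms are natural unless a base is shown, so $\e\le\gamma\le2c_0$. Set
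\[
\tau=\frac{\beta k}{n},\qquad \theta=\frac{k}{2\beta n},\qquad \alpha=\frac1{20\beta^4}.
\]
Here $\tau$ is the scale of the dot products, $\theta$ will be our threshold, and $\alpha$ is the relative precision we need. Since $n/(\beta k)\le|C_i|\le\beta n/k$, we have
\begin{equation}\label{eq:params}
2\theta\le\frac1{|C_i|}\le\tau,\qquad \tau|C_i|\le\beta^2,\qquad \alpha\tau\le\alpha\beta^2\tau=\frac{\theta}{10}.
\end{equation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\one_x,\one_S\in\R^n$ for indicator vectors. Let $A$ be the adjacency matrix of $G$ and let $M=\frac12(I+A/d)$ be the matrix of the lazy random walk. It is symmetric and doubly stochastic, its eigenvalues lie in $[0,1]$, and
\begin{equation}\label{eq:energy}
v^T(I-M)v=\frac1{2d}\sum_{\{x,y\}\in E}(v(x)-v(y))^2 .
\end{equation}
Let $P$ be the orthogonal projection onto the span of the top $k$ eigenvectors of $M$. Let $Q$ be the orthogonal projection onto the span of $\one_{C_1},\dots,\one_{C_k}$, which averages a vector over each cluster. The \emph{spectral embedding} of $x$ is $f_x=P\one_x$. It is isometric to the usual embedding in $\R^k$, and $\langle f_x,f_y\rangle=P(x,y)$.

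\begin{fact}[Cheeger's inequality, see {\cite[Theorem~4.11]{HLW06}}]\label{fact:cheeger}
Consider a $d$-regular graph in which every set $S$ of at most half the vertices has at least $\varphi d|S|$ outgoing edges. Every real function $v$ on its vertices, with mean $\bar v$, satisfies
\[
\frac1d\sum_{\text{edges }\{x,y\}}(v(x)-v(y))^2\ge\frac{\varphi^2}2\sum_x(v(x)-\bar v)^2 .
\]
\end{fact}

The next lemma is standard (compare~\cite{PSZ17,Sin16} and~\cite[Lemmas~3 and~6]{GKLMS21}), and we include its proof.

\begin{lemma}\label{lem:gap}
The top $k$ eigenvalues of $M$ are at least $1-\e$, and the others are at most $1-\varphi^2/4$. Moreover, $\|(I-Q)P\|\le2\sqrt\gamma$ and $\|(I-P)Q\|\le2\sqrt\gamma$.
\end{lemma}

\begin{proof}
Drop the edges between clusters from~\eqref{eq:energy}, and apply Fact~\ref{fact:cheeger} to each cluster, padded with loops to degree $d$. This gives, for every $v$,
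\begin{equation}\label{eq:lower}
v^T(I-M)v\ge\frac{\varphi^2}4\|(I-Q)v\|^2 .
\end{equation}
If $v=\sum_ia_i\one_{C_i}$, then only edges between clusters contribute to~\eqref{eq:energy}. Using $(a_i-a_j)^2\le2a_i^2+2a_j^2$ we get
\begin{equation}\label{eq:upper}
v^T(I-M)v\le\frac1d\sum_ia_i^2\,|E(C_i,V\setminus C_i)|\le\e\|v\|^2 .
\end{equation}
The eigenvalue bounds follow from the Courant--Fischer theorem, applied to the range and the kernel of $Q$.

For $v$ in the range of $P$ we now have $v^T(I-M)v\le\e\|v\|^2$, so~\eqref{eq:lower} gives $\|(I-Q)v\|^2\le4\gamma\|v\|^2$. For $v$ in the range of $Q$, the eigenvalue bounds and~\eqref{eq:upper} give $\frac{\varphi^2}4\|(I-P)v\|^2\le v^T(I-M)v\le\e\|v\|^2$.
\end{proof}

We also use the usual subset-sum construction of pairwise independent variables.

\begin{fact}\label{fact:pairwise}
Let $\sigma_0,\dots,\sigma_m$ be independent uniform elements of a finite abelian group. Then the $2^m$ sums $\sigma_0+\sum_{j\in S}\sigma_j$, for $S\subseteq[m]$, are uniform and pairwise independent.
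\end{fact}

\begin{proof}
The difference of two of the sums contains some $\sigma_j$ with coefficient $\pm1$, so it is uniform. Conditioning on $\sigma_1,\dots,\sigma_m$ fixes this difference and leaves the first sum uniform.
\end{proof}

\section{Technical overview}

\subsection{Dot products on average}

For a polynomial $g$, a row of $g(M)$ is a signed combination of random walk distributions. It can be estimated by sampling, at a cost governed by the coefficients of $g$. We want $g(M)\approx P$. Raising $M$ to a power of order $1/\e$ keeps the top $k$ eigenvalues above $7/8$ and sends the others below $e^{-\Omega(1/\gamma)}$. A majority vote over about $\gamma\log n$ trials then makes the latter polynomially small, and its coefficients have size only $n^{O(\gamma)}$.

Our algorithm compares vertices only with random samples, so it suffices to bound the error summed over all pairs. In this sum the variance is controlled by the fact that $M$ is doubly stochastic. No bound on individual entries of eigenvectors is required.

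\subsection{The embedding lies near a simplex}

Run a walk of length $t\approx\log k/\varphi^2$ from $x$ and record the cluster in which it ends. This gives a probability vector indexed by the clusters, that is, a point of a simplex. The walk is long enough to shrink the eigenvectors outside the top $k$ by a power of $k$. Since $\gamma\log k$ is small, it is also short enough to leave the top $k$ almost unchanged. It follows that $f_x$ is close to this point of the simplex. The exceptions are so rare that a sample of $O(k\log k)$ vertices is likely to contain none.

Dot products within a simplex are largest at its corners. We repeatedly take a sample vertex involved in the largest dot product and discard the samples correlated with it. This yields a vertex $z_i$ near each corner. The dot product of $f_x$ with $f_{z_i}$ then reveals roughly how likely the walk from $x$ is to end in $C_i$, and this probability identifies most of $C_i$.

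\section{Properties of the spectral embedding}

Let $t=\lceil8\log k/\varphi^2\rceil$ and $p_i=M^t\one_{C_i}$. Thus $p_i(x)$ is the probability that a $t$-step walk from $x$ ends in $C_i$, and $\sum_ip_i(x)=1$. Define
\[
w_i(x)=\frac{p_i(x)}{|C_i|}\in[0,\tau],\qquad q_x=QM^t\one_x=\sum_ip_i(x)\frac{\one_{C_i}}{|C_i|}.
\]
The point $q_x$ lies in the simplex with corners $\one_{C_i}/|C_i|$, and
\begin{equation}\label{eq:average}
\langle q_x,q_y\rangle=\sum_ip_i(y)\,w_i(x).
\end{equation}
In particular $\|q_x\|\le\sqrt\tau$. Put
\[
\kappa=2\sqrt\gamma+\e t\le2\sqrt\gamma+10\gamma\log k.
\]
We take $c_0$ small enough that $\kappa\le\alpha/16$. By Lemma~\ref{lem:gap},
\begin{equation}\label{eq:walk}
\|(I-M^t)P\|\le\e t,\qquad \|M^t(I-P)\|\le e^{-t\varphi^2/4}\le k^{-2}.
\end{equation}
This section proves two lemmas. The first says that $f_x$ is close to $q_x$, and the second that $p_i$ is close to $\one_{C_i}$.

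\begin{lemma}[Simplex lemma]\label{lem:simplex}
All but $O(\gamma n/k^4)$ vertices $x$ satisfy $\|f_x-q_x\|\le\frac\alpha4\sqrt\tau$.
\end{lemma}

\begin{proof}
Let $N=QM^t(I-P)$. Writing $\one_x=f_x+(I-P)\one_x$ in the definition of $q_x$ gives
\[
f_x-q_x=(I-Q)f_x+Q(I-M^t)f_x-N\one_x .
\]
Since $f_x=Pf_x$, Lemma~\ref{lem:gap} and~\eqref{eq:walk} bound the sum of the norms of the first two terms by $\kappa\|f_x\|\le\kappa\|f_x-q_x\|+\kappa\sqrt\tau$. Rearranging, and using $\kappa\le\alpha/16\le1/2$, we get
\[
\|f_x-q_x\|\le\frac\alpha8\sqrt\tau+2\|N\one_x\| .
\]
As $M$ commutes with $P$, we have $N=Q(I-P)\cdot M^t(I-P)$. Hence $\|N\|\le2\sqrt\gamma\,k^{-2}$. The rank of $N$ is at most $k$, so
\[
\sum_x\|N\one_x\|^2=\|N\|_F^2\le k\|N\|^2\le4\gamma/k^3 .
\]
Therefore only $O(\gamma/(k^3\tau))=O(\gamma n/k^4)$ vertices have $\|N\one_x\|>\frac\alpha{16}\sqrt\tau$. All others satisfy the claim.
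\end{proof}

\begin{lemma}\label{lem:core}
For every $i$, the set $D_i=\{x\in V:|p_i(x)-\one_{C_i}(x)|>\alpha\}$ has size at most $(\kappa/\alpha)^2|C_i|$.
\end{lemma}

\begin{proof}
Using $\|I-M^t\|\le1$, then~\eqref{eq:walk} and Lemma~\ref{lem:gap}, we have
\[
\alpha\sqrt{|D_i|}\le\|(I-M^t)\one_{C_i}\|\le\|(I-M^t)P\one_{C_i}\|+\|(I-P)\one_{C_i}\|\le\kappa\sqrt{|C_i|}.\qedhere
\]
\end{proof}

We call $C_i\setminus D_i$ the \emph{core} of $C_i$. It contains at least half of $C_i$. A vertex $x$ in this core has $p_i(x)\ge1-\alpha$, and hence $p_j(x)\le\alpha$ for every $j\ne i$.

\begin{remark}\label{rem:hard}
The staged algorithm of~\cite{GKLMS21} is motivated by a configuration of points given in their Section~3.2.1. It has $k=1/\e$ equal clusters, and most points of one cluster have norm $\sqrt{2k/n}$. It is consistent with their variance bound. However, Lemma~\ref{lem:simplex} with $\beta=1$ gives $\|f_x\|\le1.02\sqrt{k/n}$ outside a set much smaller than a cluster. So for constant $\varphi$ and small $\e$, this configuration is not the embedding of a clusterable graph.
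\end{remark}

\section{A spectral dot product oracle}

The result of this section is the following estimator for the matrix $P$ of dot products.

\begin{theorem}\label{thm:dot}
There are random $n\times n$ matrices $B_1,B_2$ such that $K=B_1B_2^T$ satisfies
\[
\E\|K-P\|_F^2\le\gamma/k^2 .
\]
They are determined by $G$ and a seed of $O(\e^{-1}\log^2(n/\e))$ uniform elements of $\Z_{2d}$. Given the seed, the nonzero entries of any row can be listed in time $O^*(n^{\delta+O(\gamma)})$ for $B_1$, and in time $O^*(n^{1-\delta+O(\gamma)})$ for $B_2$.
\end{theorem}

We first approximate $P$ by a polynomial in $M$, and then estimate this polynomial by random walks.

\subsection{Approximating the projection by a polynomial}

Set
\[
\ell=\Big\lfloor\frac1{8\e}\Big\rfloor,\qquad r=\big\lceil100\gamma\log n+\log_4(40k^3/\gamma)\big\rceil,\qquad L=2r\ell,
\]
and define
\[
g(u)=\sum_{j=r}^{2r}\binom{2r}{j}u^{\ell j}(1-u^\ell)^{2r-j}=\sum_{j=0}^Lg_ju^j .
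\]
For $u\in[0,1]$, the value $g(u)$ is the probability of at least $r$ successes in $2r$ independent trials with success probability $u^\ell$. In particular $g(u)\in[0,1]$.

\begin{lemma}\label{lem:poly}
We have $\sum_j|g_j|\le9^r$. Moreover, $g\ge1-2^{-r}$ on $[1-\e,1]$, and $g\le2^{-r}/n$ on $[0,1-\varphi^2/4]$.
\end{lemma}

\begin{proof}
Expanding the powers of $1-u^\ell$ gives $\sum_j|g_j|\le\sum_j\binom{2r}j2^{2r-j}=9^r$. A union bound over the at most $4^r$ sets of $r$ trials gives
\[
1-g(u)\le\big(4(1-u^\ell)\big)^r,\qquad g(u)\le(4u^\ell)^r .
\]
If $u\ge1-\e$, then $1-u^\ell\le\e\ell\le1/8$, so $1-g(u)\le2^{-r}$. If $u\le1-\varphi^2/4$, then $\ell\ge1/(16\e)$ and $\gamma\le10^{-3}$ give
\[
4u^\ell\le4e^{-1/(64\gamma)}\le\tfrac12e^{-1/(100\gamma)} .
\]
Since $r\ge100\gamma\log n$, it follows that $g(u)\le2^{-r}/n$.
\end{proof}

Let $B=g(M)$. Summing over the eigenvalues of $M$ and using Lemmas~\ref{lem:gap} and~\ref{lem:poly}, we obtain
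\begin{equation}\label{eq:B}
\|B\|_F^2\le k+1\le2k,\qquad \|B^2-P\|_F^2\le k(2\cdot2^{-r})^2+n(2^{-r}/n)^4\le5k\,4^{-r}.
\end{equation}

\subsection{Estimating the polynomial by random walks}

A word $\omega\in\Z_{2d}^L$ defines a walk $x=x_0,x_1,\dots,x_L$ from every vertex $x$. Step $j$ moves to the $\omega_j$-th neighbor if $\omega_j\in\{1,\dots,d\}$, and stays in place otherwise. Let $X_\omega$ be the matrix whose row $x$ is $\sum_jg_j\one_{x_j}^T$. For uniform $\omega$, each of these walks is a lazy random walk, so $\E X_\omega=B$. Walks from different vertices share the word $\omega$, and we need no independence between them.

\begin{lemma}\label{lem:variance}
Let $\bar X$ be the average of $X_\omega$ over $R$ pairwise independent uniform words. For every fixed matrix $H$ with $n$ rows,
\[
\E\|(\bar X-B)H\|_F^2\le\frac{81^r}{R}\|H\|_F^2 .
\]
\end{lemma}

\begin{proof}
It suffices to treat a single column $v$ of $H$. Since $M^j$ is doubly stochastic,
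\[
\sum_x\E\,v(x_j)^2=\sum_{x,y}M^j(x,y)\,v(y)^2=\|v\|^2 .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:poly},
\[
\E\|X_\omega v\|^2=\sum_x\E\Big(\sum_jg_jv(x_j)\Big)^2\le9^r\sum_j|g_j|\sum_x\E\,v(x_j)^2\le81^r\|v\|^2 .
\]
Subtracting the mean $Bv$ can only decrease this second moment. Averaging $R$ pairwise independent copies then divides it by $R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dot}}

Let $R_1=\lceil324^rn^\delta\rceil$ and $R_2=\lceil324^rn^{1-\delta}\rceil$. For $i=1,2$, let $B_i$ be the average of $X_\omega$ over $R_i$ words generated by Fact~\ref{fact:pairwise} in the group $\Z_{2d}^L$. The two families of words are independent of each other. Note that $81^r/R_1\le4^{-r}n^{-\delta}$ and $81^r/R_2\le4^{-r}n^{\delta-1}$. Write
\[
K-P=(B_1-B)(B_2-B)^T+(B_1-B)B+\big((B_2-B)B\big)^T+(B^2-P).
\]
We bound the expected squared Frobenius norm of each term. For the first, apply Lemma~\ref{lem:variance} to $B_1$ with $B_2$ fixed, and then to $B_2$ with $H=I$. This gives at most
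\[
4^{-r}n^{-\delta}\cdot4^{-r}n^{\delta-1}\cdot n=16^{-r}.
\]
By Lemma~\ref{lem:variance} and~\eqref{eq:B}, the second and third terms give at most $2k\,4^{-r}$ each, and the last at most $5k\,4^{-r}$. Hence
\[
\E\|K-P\|_F^2\le4\cdot10k\,4^{-r}\le\gamma/k^2 .
\]

For the costs, observe that $r=O(\log(n/\e))$, $L\le r/\e$ and $324^r=(k/\e)^{O(1)}n^{O(\gamma)}$. The seed consists of $O(\log R_2)=O(\log(n/\e))$ words of length $L$. A row of $B_i$ is computed by running $R_i$ walks of length $L$. The coefficients $g_j$ are integers of $O(r)$ bits, so this takes time $O^*(R_i)$. \qed

\section{The main algorithm and its analysis}

We state the algorithm, show that it finds one representative of each cluster, and then bound its error.

\subsection{The algorithm}

Let $s=2\lceil2\beta k\log(200k)\rceil$. The fallback labeling $h:V\to[k]$ used below is specified in Section~\ref{sec:lca}.

\begin{algorithm}[H]
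\caption{\textsc{FindRepresentatives}$(G)$}\label{alg:pre}
\begin{algorithmic}[1]
\State Draw the seed of $K=B_1B_2^T$ and, independently, $s$ independent uniform vertices $y_1,\dots,y_s$
\State Compute $K(y_a,y_b)$ for all $a\ne b$, and set $\score(a)=\max_{b\ne a}K(y_a,y_b)$
\State Mark all indices in $[s]$ as active
\For{$i=1$ to $k$}
  \State Pick an active index $b$ of largest score, and set $z_i=y_b$ \Comment{take $b=1$ if none is active}
  \State Deactivate $b$ and every other index $a$ with $K(y_a,z_i)\ge\theta$
\EndFor
\State Store the seed, and rows $z_1,\dots,z_k$ of $B_2$ as sorted lists of nonzero entries
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{Query}$(x)$}\label{alg:query}
\begin{algorithmic}[1]
\State Compute row $x$ of $B_1$, and from it $K(x,z_1),\dots,K(x,z_k)$
\State \Return the least $i$ with $K(x,z_i)\ge\theta$, or $h(x)$ if there is no such $i$
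\end{algorithmic}
\end{algorithm}

\subsection{Quality of the sample}

Call an ordered pair of vertices $(x,y)$ \emph{accurate} if $|K(x,y)-\langle q_x,q_y\rangle|\le\alpha\tau$. Let $F$ be the set of vertices $x$ for which some pair $(x,y_a)$ is not accurate.

\begin{lemma}\label{lem:sample}
With probability at least $0.97$, all of the following hold.
\begin{enumerate}
\item[(a)] The core of each cluster contains $y_a$ for at least two indices $a$.
\item[(b)] The pair $(y_a,y_b)$ is accurate whenever $a\ne b$.
\item[(c)] $|F|=O(\gamma n/k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each core has at least $n/(2\beta k)$ vertices. So each half of the sample misses a given core with probability at most $1/(200k)$, and (a) fails with probability at most $0.01$.

Let $x,y$ be uniform vertices, independent of each other and of $K$. Theorem~\ref{thm:dot} and Markov's inequality give
\[
\Pr\Big[|K(x,y)-\langle f_x,f_y\rangle|>\frac{\alpha\tau}4\Big]\le\frac{\gamma/k^2}{n^2(\alpha\tau/4)^2}=O(\gamma/k^4).
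\]
Except with probability $O(\gamma/k^4)$, both vertices satisfy the bound of Lemma~\ref{lem:simplex}. In that case, since $\|q_x\|,\|q_y\|\le\sqrt\tau$,
\[
|\langle f_x,f_y\rangle-\langle q_x,q_y\rangle|\le\Big(2\cdot\frac\alpha4+\frac{\alpha^2}{16}\Big)\tau\le\frac{3\alpha\tau}4 .
\]
Thus $(x,y)$ is inaccurate with probability $\rho=O(\gamma/k^4)$. As $s=O(k^2)$, item (b) fails with probability at most $s^2\rho=O(\gamma)$, which is below $0.01$ for small $c_0$. Finally, $\E|F|\le ns\rho=O(\gamma n/k)$, so (c) holds with probability at least $0.99$ by Markov's inequality.
\end{proof}

\subsection{Finding the representatives}

By~\eqref{eq:average}, $\langle q_x,q_y\rangle$ is an average of the numbers $w_i(x)\in[0,\tau]$ with weights $p_i(y)$. So every accurate pair $(x,y)$ satisfies
\begin{align}
K(x,y)&\le\max_iw_i(x)+\alpha\tau,\label{eq:max}\\
|K(x,y)-w_i(x)|&\le\big(1-p_i(y)+\alpha\big)\tau\qquad\text{for every }i.\label{eq:corner}
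\end{align}
Say that $z$ \emph{represents} $C_i$ if $p_i(z)\ge1-4\alpha\beta^2$. For $y=z$, the right side of~\eqref{eq:corner} is then at most $5\alpha\beta^2\tau=\theta/2$. Also, $p_i(x)\le\alpha$ implies $w_i(x)\le\alpha\tau\le\theta/10$. Hence, if $z$ represents $C_i$ and $(x,z)$ is accurate,
\begin{equation}\label{eq:test}
p_i(x)\le\alpha\ \Longrightarrow\ K(x,z)<\theta,\qquad\qquad w_i(x)\ge\tfrac32\theta\ \Longrightarrow\ K(x,z)\ge\theta .
\end{equation}

\begin{lemma}\label{lem:greedy}
Assume items (a) and (b) of Lemma~\ref{lem:sample}. Then the clusters can be renumbered so that $z_i$ represents $C_i$ for every $i\in[k]$.
\end{lemma}

\begin{proof}
Suppose that $0\le m<k$ rounds are complete and that $z_i$ represents $C_i$ for all $i\le m$. Let $C_j$ be a smallest cluster among $C_{m+1},\dots,C_k$. Choose $a\ne a'$ with $y_a,y_{a'}$ in its core.

For $i\le m$ we have $p_i(y_a)\le\alpha$. Thus $y_a\ne z_i$, and $K(y_a,z_i)<\theta$ by~\eqref{eq:test}. So $a$ is still active. By~\eqref{eq:corner},
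\[
\score(a)\ge K(y_a,y_{a'})\ge w_j(y_a)-2\alpha\tau\ge\frac1{|C_j|}-3\alpha\tau .
\]
Let $b$ be the index picked in round $m+1$, and write $z=y_b$. Since $\score(b)\ge\score(a)$, inequalities~\eqref{eq:max} and~\eqref{eq:params} give an $i$ with
\[
w_i(z)\ge\frac1{|C_j|}-4\alpha\tau\ge\frac32\theta .
\]
If $i\le m$, then $b$ would have been deactivated by the end of round $i$, either because it was picked then or by~\eqref{eq:test}. Hence $i>m$, and so $|C_i|\ge|C_j|$. Therefore
\[
p_i(z)\ge|C_j|\,w_i(z)\ge1-4\alpha\tau|C_j|\ge1-4\alpha\beta^2 .
\]
Exchanging the names of $C_i$ and $C_{m+1}$ completes the induction.
\end{proof}

\subsection{Bounding the error on each cluster}

Let $\widetilde C_i$ be the set of vertices $x$ for which $i$ is the least index with $K(x,z_i)\ge\theta$.

\begin{lemma}\label{lem:error}
If $z_j$ represents $C_j$ for every $j$, then $\widetilde C_i\triangle C_i\subseteq D_i\cup F$ for every $i$.
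\end{lemma}

\begin{proof}
Let $x\notin D_i\cup F$. Every pair $(x,z_j)$ is accurate, so~\eqref{eq:test} applies. If $x\notin C_i$, then $p_i(x)\le\alpha$, and so $x\notin\widetilde C_i$. If $x\in C_i$, then $x$ lies in the core. Hence $w_i(x)\ge2\theta(1-\alpha)\ge\frac32\theta$, while $p_j(x)\le\alpha$ for all $j\ne i$. Thus $i$ is the only index that passes the threshold, and $x\in\widetilde C_i$.
\end{proof}

\subsection{The local computation algorithm: proof of Theorem~\ref{thm:main}}\label{sec:lca}

\paragraph{Correctness.}
Fix an outcome of Algorithm~\ref{alg:pre} for which (a)--(c) of Lemma~\ref{lem:sample} hold, and number the clusters as in Lemma~\ref{lem:greedy}. By Lemma~\ref{lem:error}, Lemma~\ref{lem:core} and (c),
\[
\Delta:=\max_i|\widetilde C_i\triangle C_i|=O\Big((\kappa^2+\gamma)\frac nk\Big)=O\Big((\gamma+\gamma^2\log^2k)\frac nk\Big).
\]
The set $U$ of vertices that pass no threshold lies in $\bigcup_i(C_i\setminus\widetilde C_i)$, so $|U|\le k\Delta$. The oracle's partition is $\widehat C_i=\widetilde C_i\cup U_i$, where $U_i=U\cap h^{-1}(i)$. It remains to choose $h$ so that it spreads $U$ evenly.

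If $n\ge100k^2/\gamma$, preprocessing draws a fresh seed for pairwise independent uniform labels $h(x)$, using Fact~\ref{fact:pairwise} in $\Z_k$. Each $|U_i|$ has mean and variance at most $\Delta$. With $\lambda=\Delta+\gamma n/k$, Chebyshev's inequality gives
\[
\Pr\big[|U_i|>\Delta+\lambda\big]\le\frac{\Delta}{\lambda^2}\le\frac1\lambda\le\frac{k}{\gamma n}\le\frac1{100k}.
\]
If $n<100k^2/\gamma$, then $n=O^*(1)$. In this case preprocessing finds $U$ by testing every vertex, labels its elements $1,\dots,k$ cyclically, and stores the result as $h$. Then $|U_i|\le\Delta$ for all $i$.

In both cases, with overall probability at least $0.96$, every $i$ satisfies
\[
|\widehat C_i\triangle C_i|\le3\Delta+\frac{\gamma n}k=O(\gamma+\gamma^2\log^2k)\,|C_i| .
\]
Queries draw no new randomness, so the partition depends only on $G$ and the seed.

\paragraph{Time and space.}
Algorithm~\ref{alg:pre} computes $s$ rows of each of $B_1$ and $B_2$, and at most $s^2$ dot products between them. By Theorem~\ref{thm:dot} and $\delta\le1-\delta$, this takes time and space $O^*(n^{1-\delta+O(\gamma)})$. Setting up $h$ costs $O^*(1)$. Algorithm~\ref{alg:query} computes one row of $B_1$ and looks up each of its nonzero entries in $k$ sorted lists. This takes time $O^*(n^{\delta+O(\gamma)})$.

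\paragraph{Random bits.}
The seed of $K$, the sample and the seed of $h$ together consist of $T=O((k+1/\e)\log^2(n/\e))$ uniform draws from sets of size at most $2n$. We implement each draw by reducing a random integer of $\lceil\log_2(200nT)\rceil$ bits modulo the size of the set. This changes the joint distribution by at most $0.01$ in total variation, so the success probability remains above $9/10$. The number of bits is $O((k+1/\e)\log^3(n/\e))$. \qed

\begin{thebibliography}{CKKMP18}

\bibitem[ASG+01]{ASG01}
M.~C.~U. Ara\'ujo, T.~C.~B. Saldanha, R.~K.~H. Galv\~ao, T.~Yoneyama, H.~C. Chame and V.~Visani.
The successive projections algorithm for variable selection in spectroscopic multicomponent analysis.
\emph{Chemometrics and Intelligent Laboratory Systems} 57, 2001.

\bibitem[CKKMP18]{CKKMP18}
A.~Chiplunkar, M.~Kapralov, S.~Khanna, A.~Mousavifar and Y.~Peres.
Testing graph clusterability: algorithms and lower bounds. \emph{FOCS}, 2018.

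\bibitem[CPS15]{CPS15}
A.~Czumaj, P.~Peng and C.~Sohler.
Testing cluster structure of graphs. \emph{STOC}, 2015.

\bibitem[DGJSV10]{DGJSV10}
I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~Servedio and E.~Viola.
Bounded independence fools halfspaces. \emph{SIAM J. Comput.} 39, 2010. arXiv:0902.3757.

\bibitem[DW05]{DW05}
P.~Deuflhard and M.~Weber.
Robust Perron cluster analysis in conformation dynamics. \emph{Linear Algebra Appl.} 398:161--184, 2005.

\bibitem[GKLMS21]{GKLMS21}
G.~Gluch, M.~Kapralov, S.~Lattanzi, A.~Mousavifar and C.~Sohler.
Spectral clustering oracles in sublinear time. \emph{SODA}, 2021. arXiv:2101.05549.

\bibitem[GR11]{GR11}
O.~Goldreich and D.~Ron.
On testing expansion in bounded-degree graphs. In \emph{Studies in Complexity and Cryptography}, Springer, 2011.

\bibitem[HLW06]{HLW06}
S.~Hoory, N.~Linial and A.~Wigderson.
Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 2006.

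\bibitem[KK26]{KK26}
M.~Kapralov and E.~Kochetkova.
Sublinear time clustering: taming random walks in arbitrary noise. arXiv:2612.37239, 2026.

\bibitem[KKW26]{KKW26}
M.~Kapralov, E.~Kochetkova and W.~Wrzos-Kaminska.
Spectral clustering in birthday paradox time. arXiv:2601.05883, 2026.

\bibitem[Miz15]{Miz15}
T.~Mizutani.
Spectral clustering by ellipsoid and its connection to separable nonnegative matrix factorization. arXiv:1503.01531, 2015.

\bibitem[PSZ17]{PSZ17}
R.~Peng, H.~Sun and L.~Zanetti.
Partitioning well-clustered graphs: spectral clustering works! \emph{SIAM J. Comput.} 46, 2017. arXiv:1411.2021.

\bibitem[Sin16]{Sin16}
A.~K. Sinop.
How to round subspaces: a new spectral clustering algorithm. \emph{SODA}, 2016. arXiv:1503.00827.

\bibitem[SP23]{SP23}
R.~Shen and P.~Peng.
A sublinear-time spectral clustering oracle with improved preprocessing time. \emph{NeurIPS}, 2023. arXiv:2310.17878.

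\bibitem[SZPH26]{SZPH26}
R.~Shen, X.~Zhu, P.~Peng and Z.~Huang.
Sublinear spectral clustering oracle with little memory. arXiv:2604.14981, 2026.

\end{thebibliography}
\end{document}
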